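\documentclass[letterpaper,oneside,11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand*{\dd}{{\mathrm{d}}}
\newcommand*{\bR}{{\mathbb{R}}}
\newcommand*{\bE}{{\mathbb{E}}}
\newcommand*{\bfP}{{\mathbf{P}}}
\newcommand*{\bfQ}{{\mathbf{Q}}}
\newcommand*{\dist}{\delta}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{On the Gaussian Form of the Variational Distance of Independent Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Let $P \neq Q$ be discrete distributions whose probabilities are at
  least $p>0$ wherever they differ. Renner proved that the variational
  distance of their $n$-fold products is at most
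  $\sqrt{(n+1/p)/(\pi p)}\,\dist(P,Q)$. We replace this upper bound by
  the two-sided formula
  \[
    \dist(P^n,Q^n) = \erf \sqrt{(n+O(1/p))\, C(P,Q)} \ ,
  \]
  where $C$ is the Chernoff information and the implied constant is
  absolute. Under Renner's hypothesis, the number of samples needed to
  reach any given distance is thus determined up to an additive error
  $O(1/p)$, however close $P$ and $Q$ are. The formula extends to
  non-identical factors whose log-likelihood ratios oscillate by at
  most $\ell$. For such products we also show that
  $2\pi\dist^2 \leq J+\frac{\pi-2}{8}\ell^2$, where $J$ is the Jeffreys
  divergence of the products. Both constants in this inequality are
  optimal.
\end{abstract}

\section{Preliminaries}

For probability distributions $P$ and $Q$ on a common measurable space,
we write $\dist(P,Q):=\sup_A |P(A)-Q(A)|$ for the \emph{variational
distance} and $P^n$ for the product of $n$ copies of $P$. Logarithms are
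natural, and all constants implied by $O(\cdot)$ are absolute.

Suppose that $P \neq Q$ are mutually absolutely continuous and that
$X:=\ln(\dd Q/\dd P)$ is bounded. Its essential infimum and supremum
satisfy $x^-<0<x^+$, and we call
\[
  \ell(P,Q) := x^+-x^-
\]
the \emph{oscillation} of the pair. The function
$\Lambda(s):=\ln \int e^{sX} \dd P$ is strictly convex and vanishes at
$0$ and $1$. The \emph{Chernoff information}~\cite{Chernoff} and the
\emph{Jeffreys divergence} are
\[
  C(P,Q) := -\min_{s} \Lambda(s) \ , \qquad
  J(P,Q) := \int X \, \dd(Q-P) = \int_0^1 \Lambda''(s) \, \dd s \ .
\]
Both get multiplied by $n$ when $(P,Q)$ is replaced by $(P^n,Q^n)$.

Let $\mu_k$ be the $k$th central moment of $X$ under the tilted
distribution $e^{sX-\Lambda(s)} \dd P$. Then $\Lambda''=\mu_2$,
$\Lambda'''=\mu_3$ and $\Lambda''''=\mu_4-3\mu_2^2$. Hence, for
$\ell \geq \ell(P,Q)$,
\begin{equation} \label{eq:cum}
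  0<\Lambda'' \leq \ell^2/4 \ , \qquad
  |\Lambda'''| \leq \ell \Lambda'' \ , \qquad
  |\Lambda''''| \leq \ell^2 \Lambda'' \ .
\end{equation}
Both $8C$ and $J$ lie between the minimum and the maximum of $\Lambda''$
on $[0,1]$, so
\begin{equation} \label{eq:CJ}
  C(P,Q) \leq \frac{\ell^2}{32}
  \qquad \text{and} \qquad
  e^{-\ell} \leq \frac{8\,C(P,Q)}{J(P,Q)} \leq e^{\ell} \ .
\end{equation}

We use the error function in the form\footnote{Two normal distributions
with the same variance and with Chernoff information $C$ are at distance
exactly $\erf\sqrt{C}$.}
\begin{equation} \label{eq:erf}
  \erf\sqrt{y} = \frac{1}{\sqrt{\pi}} \int_0^y h^{-1/2} e^{-h} \, \dd h \ .
\end{equation}
This is an increasing concave function of $y$, asymptotic to
$2\sqrt{y/\pi}$ as $y \to 0$. Throughout the paper,
\[
  c := \frac{\pi-2}{8} \ .
\]

\section{Main Result and Proof}

\subsection{Two-Sided Bounds for the Variational Distance}

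The elementary estimate $\dist(P^n,Q^n) \leq n\,\dist(P,Q)$ cannot be
substantially improved without an assumption on the pair.
Renner~\cite{Renner} assumed that $P$ and $Q$ are discrete and that
\begin{equation} \label{eq:hyp}
  \min(P(z),Q(z)) \geq p>0 \qquad \text{whenever } P(z) \neq Q(z) \ ,
\end{equation}
and he obtained the two bounds
\begin{equation} \label{eq:renner}
  \dist(P^n,Q^n) \leq \sqrt{\frac{n+1/p}{\pi p}} \, \dist(P,Q) \ ,
  \qquad
  \dist(P^n,Q^n) \leq \sqrt{\frac{n}{2p}} \, \dist(P,Q) \ .
\end{equation}
These bounds are governed by the worst pair with the given parameters,
and they become trivial for large $n$. We show that a correction of order
$1/p$ to $n$ is in fact enough to describe the distance of every pair
satisfying~\eqref{eq:hyp}, from above and from below, for all $n$. What
is really needed is a bound on the oscillation of each factor.

\begin{theorem} \label{thm:main}
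  There is an absolute constant $K$ with the following property. Let
  $P_i \neq Q_i$, for $i=1,\ldots,n$, be mutually absolutely continuous
  with $\ell(P_i,Q_i) \leq \ell<\infty$. Let
  $\bfP:=P_1 \times \cdots \times P_n$ and
  $\bfQ:=Q_1 \times \cdots \times Q_n$. Then
  \begin{equation} \label{eq:main1}
    \Bigl| \bigl(\erf^{-1} \dist(\bfP,\bfQ)\bigr)^2 - C(\bfP,\bfQ) \Bigr|
    \leq K \ell^2
  \end{equation}
  and
  \begin{equation} \label{eq:main2}
    \dist(\bfP,\bfQ) \leq \sqrt{\frac{J(\bfP,\bfQ)+c\,\ell^2}{2\pi}} \ .
  \end{equation}
\end{theorem}

\begin{corollary} \label{cor:main}
  Let $P \neq Q$ be discrete distributions satisfying~\eqref{eq:hyp}. For
  every $n \geq 1$ there is a real number $n'>0$ such that
  \begin{equation} \label{eq:cor1}
    \dist(P^n,Q^n) = \erf\sqrt{n'\,C(P,Q)}
    \qquad \text{and} \qquad |n'-n| \leq \frac{16K}{p} \ .
  \end{equation}
  Moreover,
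  \begin{equation} \label{eq:cor2}
    \dist(P^n,Q^n)
    \leq \sqrt{\frac{1}{\pi p}} \, \sqrt{n+\frac{\pi-2}{4p}} \; \dist(P,Q) \ .
  \end{equation}
  For every $\varepsilon \in (0,1)$, the least $n$ with
  $\dist(P^n,Q^n) \geq \varepsilon$, denoted by $n_\varepsilon$, satisfies
  \begin{equation} \label{eq:cor3}
    \left| n_\varepsilon - \frac{(\erf^{-1}\varepsilon)^2}{C(P,Q)} \right|
    \leq 1+\frac{16K}{p} \ .
  \end{equation}
\end{corollary}

By the concavity of~\eqref{eq:erf}, formula~\eqref{eq:cor1} shows that
$\erf\sqrt{nC(P,Q)}$ approximates $\dist(P^n,Q^n)$ with \emph{relative}
error $O(1/(np))$. Inequality~\eqref{eq:cor2} is stronger than the first
bound in~\eqref{eq:renner}. It is also stronger than the second whenever
$np>1/2$, which is exactly the range where that bound improves on
$n\,\dist(P,Q)$.

Both constants in~\eqref{eq:main2} are optimal. By~\eqref{eq:CJ}
and~\eqref{eq:main1}, the ratio of its two sides tends to one along
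\emph{every} sequence of triples $(P,Q,n)$ with
$\ell^2 \ll nJ(P,Q) \ll 1$. So the factor $1/(2\pi)$ cannot be lowered,
whatever the coefficient of $\ell^2$. Given this factor, $c$ cannot be
lowered either. To see this, take $n=1$,
$P=(\frac{1+\eta}{2},\frac{1-\eta}{2})$ and
$Q=(\frac{1-\eta}{2},\frac{1+\eta}{2})$ with $\eta \to 0$. Then
$\dist=\eta$, $J \sim 4\eta^2$ and $\ell \sim 4\eta$, so that both sides
are asymptotic to $\eta$. The same example applies to the constant
$(\pi-2)/4$ in~\eqref{eq:cor2}.

We have not computed $K$, but the order $1/p$ in~\eqref{eq:cor1} is
optimal. Fix $p \leq 1/10$ and consider
\begin{equation} \label{eq:three}
  P=(p+\eta,\;p,\;1-2p-\eta) \ , \qquad Q=(p,\;p+\eta,\;1-2p-\eta) \ .
\end{equation}
As $\eta \to 0$ we have $C(P,Q) \sim \eta^2/(4p)$, while
$\dist(P^n,Q^n) \leq n\eta$. Hence $\limsup n' \leq \pi p n^2$, and this
is at most $n/2$ for $n=\lfloor 1/(2\pi p) \rfloor$.

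We next compare the theorem with other work. Further square-root bounds
were given by Fehr and Vaudenay~\cite{FehrVaudenay}. Pinsker's inequality
yields $\dist^2 \leq J/4$ with no assumption on the oscillation, but it
loses a factor $\pi/2$ in the regime where~\eqref{eq:main2} is exact.
Ghazi and Issa~\cite{GhaziIssa} determined the worst case of repeated
experiments with given bounds on $|X|$ and on $\dist(P,Q)$. Their theorem
implies that~\eqref{eq:three} is the worst pair for given $p$ and
$\dist(P,Q)$, so~\eqref{eq:cor2} is only a closed-form bound on a known
worst case. Theorem~\ref{thm:main}, in contrast, follows the individual
pair, and the gain can be unbounded. For instance, let $X=\pm\eta$ on two
letters of probability about $1/2$ and $X=\pm\eta/\sqrt{p}$ on two letters
of probability about $p$. Then $J$ has order $\eta^2$, whereas the worst
pair with the same $\max|X|$ and $\dist(P,Q)$ has $J$ of order
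$\eta^2/\sqrt{p}$. For large $np$ and $\eta \to 0$, the worst-case bound
therefore exceeds the true distance by a factor of order $p^{-1/4}$.

Avital, Kontorovich, Vershynin and Zou~\cite{AKVZ} recently characterized
$\dist(\bfP,\bfQ)$ and $n_\varepsilon$ up to universal constant factors;
see also Smirnov~\cite{Smirnov} and Pensia, Jog and Loh~\cite{PJL}. The
characterization in~\cite{AKVZ} holds for arbitrary factors, and it covers
the range $C(\bfP,\bfQ) \leq K\ell^2$ in which our lower bound is void.
For $C(\bfP,\bfQ) \gg \ell^2$, Theorem~\ref{thm:main} replaces the
constant factor by $1+O(\ell^2/C(\bfP,\bfQ))$. Likewise, \eqref{eq:cor3}
has an additive error in place of a multiplicative one.

Finally, \eqref{eq:cor1} joins two classical regimes. When $nC(P,Q)$ has
order one, the Berry--Esseen theorem leaves an error of order
$\sqrt{n/p}$ in $n'$. When $nC(P,Q)$ is large, the order of
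$1-\dist(P^n,Q^n)$ is given by the theorem of Bahadur and Ranga
Rao~\cite{BahadurRao} and by non-asymptotic versions such as that of Zhou
and Li~\cite{ZhouLi}. Knowing $1-\dist(P^n,Q^n)$ up to a constant factor
determines $n'$ only up to $O(1/C(P,Q))$, which diverges as $Q$ approaches
$P$. The error in~\eqref{eq:cor1} depends neither on $n$ nor on the
distance between $P$ and $Q$, and no lattice or non-lattice condition is
required.

\subsection{Proof of Theorem~\ref{thm:main}}

Like Renner, we integrate a derivative along a path from $\bfP$ to $\bfQ$.
We use the exponential family through the two distributions, and we
continue it beyond both of them, so that the derivative becomes a
probability density on the real line.

Let $X_i$, $x_i^\pm$ and $\Lambda_i$ belong to the pair $(P_i,Q_i)$, and
put $S:=\sum_i X_i$ and $\Lambda:=\sum_i \Lambda_i$. For $s \in \bR$, let
$\dd\bfP_s:=e^{sS-\Lambda(s)} \dd\bfP$. The $X_i$ are independent under
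$\bfP_s$. Since $S=\ln(\dd\bfQ/\dd\bfP)$, the function
$F(s):=\bfP_s(S>0)$ satisfies
\begin{equation} \label{eq:path}
  \dist(\bfP,\bfQ) = \int_0^1 F'(s) \, \dd s \ , \qquad
  F'(s) = \Cov_s(S,1_{S>0}) \ .
\end{equation}
The first lemma eliminates the event $\{S>0\}$ from this expression, at
the price of counting one of the experiments twice.

\begin{lemma} \label{lem:mix}
  The distance $\dist(\bfP,\bfQ)$ is an average of the numbers
  \[
    D_i(\gamma) :=
    \frac{\int_0^1 e^{\gamma s-\Lambda(s)-\Lambda_i(s)} \, \dd s}
         {\int_{\bR} e^{\gamma s-\Lambda(s)-\Lambda_i(s)} \, \dd s} \ ,
    \qquad 1 \leq i \leq n \ , \quad x_i^- \leq \gamma \leq x_i^+ \ ,
  \]
  with respect to some probability distribution on the pairs
  $(i,\gamma)$.\footnote{For identical binary factors this is the
  classical relation between binomial tails and beta integrals;
  compare~\cite{AdellJodra}.}
\end{lemma}

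\begin{proof}
  Under $\bfP_s$, the variable $X_i$ tends to $x_i^\pm$ in probability as
  $s \to \pm\infty$. Hence $F(-\infty)=0$ and $F(\infty)=1$. It also
  follows that the slope of $\Lambda+\Lambda_i$ tends to a limit of at
  least $2x_i^+>\gamma$ at $+\infty$ and of at most $2x_i^-<\gamma$ at
  $-\infty$. The denominators above are therefore finite.

  Let $X_i'$ be an independent copy of $X_i$, and let $E_i$ be the event
  $S>0 \geq S-X_i+X_i'$. Exchanging $X_i$ and $X_i'$ shows that
  \begin{align*}
    \Cov_s(X_i,1_{S>0})
    & = \tfrac12 \, \bE_s\bigl[(X_i-X_i')(1_{S>0}-1_{S-X_i+X_i'>0})\bigr] \\
    & = \bE_s\bigl[(X_i-X_i') \, 1_{E_i}\bigr] \\
    & = e^{-\Lambda(s)-\Lambda_i(s)} \,
        \bE_0\bigl[(X_i-X_i') \, 1_{E_i} \, e^{s(S+X_i')}\bigr] \ .
  \end{align*}
  On $E_i$ we have $X_i'<S+X_i' \leq X_i$. Thus the weight $X_i-X_i'$ is
  positive there, and $S+X_i' \in [x_i^-,x_i^+]$. Consequently, there are
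  finite nonnegative measures $m_i$ on $[x_i^-,x_i^+]$, not depending on
  $s$, such that
  \[
    F'(s) = \sum_{i=1}^n \int
      e^{\gamma s-\Lambda(s)-\Lambda_i(s)} \, m_i(\dd\gamma) \ .
  \]
  Since $\int_\bR F'=1$, the function $F'$ is a mixture of the probability
  densities proportional to $e^{\gamma s-\Lambda(s)-\Lambda_i(s)}$.
  Integration over $[0,1]$ gives the claim.
\end{proof}

The next lemma evaluates such ratios uniformly. As in saddlepoint
approximations (see, e.g.,~\cite{LugannaniRice}), we take the value of the
exponent as the new variable. Each value is attained twice, and the
first-order errors at the two points cancel.

\begin{lemma} \label{lem:laplace}
  Let $\varphi:\bR \to \bR$ be smooth, with $\varphi(0)=\varphi(1)=0$,
  $\varphi''>0$, $|\varphi'''| \leq \ell\varphi''$ and
  $|\varphi''''| \leq \ell^2\varphi''$ for some $\ell>0$. Let
  $|\gamma| \leq \ell$ be such that $e^{\gamma s-\varphi(s)}$ is
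  integrable, and put
  \[
    H := -\min_s \varphi(s) \ , \qquad
    D := \frac{\int_0^1 e^{\gamma s-\varphi(s)} \, \dd s}
              {\int_\bR e^{\gamma s-\varphi(s)} \, \dd s} \ .
  \]
  Then $|(\erf^{-1}D)^2-H| \leq K_0\ell^2$ for an absolute constant $K_0$.
\end{lemma}

\begin{proof}
  Let $s_* \in (0,1)$ be the minimizer of $\varphi$, and put
  $\psi(u):=\varphi(s_*+u)+H$ and $V:=\psi''(0)$. For $h>0$, let
  $u_-<0<u_+$ be the solutions of $\psi(u)=h$, and let
  $w=w(h):=u_+-u_-$. The function $w$ is increasing and concave, with
  $w(0)=0$ and $w(H)=1$. The substitution $h=\psi(u)$ gives
  \begin{equation} \label{eq:odds}
    \frac{D}{1-D}
    = \frac{\int_0^H g(h) \, h^{-1/2} e^{-h} \, \dd h}
           {\int_H^\infty g(h) \, h^{-1/2} e^{-h} \, \dd h} \ ,
  \end{equation}
  where
  \[
    g(h) := \sqrt{h} \, \bigl(\omega(u_+)+\omega(u_-)\bigr) \ , \qquad
    \omega(u) := \frac{e^{\gamma u}}{|\psi'(u)|} \ .
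  \]
  We will show that, for all $h>0$,
  \begin{equation} \label{eq:claim}
    |\ln g(h)-\ln g(H)| \leq \kappa \, |h-H| \ ,
    \qquad \kappa := K_0\ell^2/H \ .
  \end{equation}
  This implies the lemma. Indeed, $g(h)$ is then at most
  $g(H)e^{\kappa(H-h)}$ for $h \leq H$, and at least this quantity for
  $h \geq H$. By~\eqref{eq:odds} and~\eqref{eq:erf}, it follows that
  $D \leq \erf\sqrt{(1+\kappa)H}$. If $\kappa<1$, comparison with
  $g(H)e^{\kappa(h-H)}$ gives $D \geq \erf\sqrt{(1-\kappa)H}$ in the same
  way. If $\kappa \geq 1$, the required lower bound is trivial.

  To prove~\eqref{eq:claim}, we differentiate $g$, using
  $\dd u_\pm/\dd h=1/\psi'(u_\pm)$. This yields
  \begin{equation} \label{eq:logder}
    \frac{h\,g'(h)}{g(h)}
    = \frac{\omega(u_+)\xi(u_+)+\omega(u_-)\xi(u_-)}{\omega(u_+)+\omega(u_-)} \ ,
    \qquad
    \xi := \frac12+\frac{\gamma\psi}{\psi'}-\frac{\psi\psi''}{\psi'^2} \ .
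  \end{equation}
  The function $\ln\psi''$ is $\ell$-Lipschitz. Integrating from $0$ to
  $u$, we get
  \begin{equation} \label{eq:ratios}
    \frac{\psi''(u)}{V} \ , \ \ \frac{\psi'(u)}{Vu} \ , \ \
    \frac{2\psi(u)}{Vu^2} \ \in \ \bigl[e^{-\ell|u|},e^{\ell|u|}\bigr]
  \end{equation}
  and, because $1-e^{-x} \geq x/(1+x)$ for $x \geq 0$,
  \begin{equation} \label{eq:slope}
    |\psi'(u)| \geq \frac{|u|}{1+\ell|u|} \, \max\bigl(V,\psi''(u)\bigr) \ .
  \end{equation}
  By convexity, $\psi(u) \leq |u\psi'(u)|$. Together
  with~\eqref{eq:slope}, this gives
  $0 \leq \psi\psi''/\psi'^2 \leq 1+\ell|u|$ and
  $|\xi(u)| \leq \frac12+2\ell|u|$. The average in~\eqref{eq:logder} is
  thus $O(\ell w)$ when $\ell w>1$.

  Now let $\ell w \leq 1$ and put $a:=\psi'''(0)/V$, so that
  $|a| \leq \ell$. For $|u| \leq w$ we have $|\psi''''(u)| \leq e\ell^2V$.
  By Taylor's theorem, the three ratios in~\eqref{eq:ratios} equal
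  $1+au$, $1+au/2$ and $1+au/3$, respectively, up to errors
  $O(\ell^2u^2)$. As they also lie in $[1/e,e]$, we obtain
  \[
    \xi(u) = \Bigl(\frac{\gamma}{2}-\frac{a}{6}\Bigr)u+O(\ell^2u^2) \ ,
    \qquad
    e^{-2} \leq V|u|\,\omega(u) = 1+O(\ell|u|) \ .
  \]
  Since $u_+$ and $u_-$ have opposite signs,
  \[
    \omega(u_+)u_++\omega(u_-)u_- = O(\ell w/V) \ , \qquad
    \omega(u_+)+\omega(u_-) \geq \frac{e^{-2}}{Vw} \ .
  \]
  The average in~\eqref{eq:logder} is therefore $O(\ell^2w^2)$. Combining
  the two cases, we have, for all $h>0$,
  \begin{equation} \label{eq:both}
    \frac{g'(h)}{g(h)} = O\left(\frac{\ell^2w^2}{h\,(1+\ell w)}\right) \ .
  \end{equation}

  Assume first that $\ell \leq 1$. Integrating~\eqref{eq:slope} up to
  whichever of $u_\pm$ has the larger modulus, we find
  $h \geq Vw^2/(8(1+\ell w))$. Hence~\eqref{eq:both} is $O(\ell^2/V)$.
  Moreover, $H \leq eV/2$ by~\eqref{eq:ratios}, since $w(H)=1$. Thus
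  $g'/g=O(\ell^2/H)$ everywhere, which proves~\eqref{eq:claim}.

  Assume finally that $\ell>1$. For $h \geq H/2$, the concavity of $w$
  gives $w(h)/h \leq 2/H$, so~\eqref{eq:both} is $O(\ell/H)$. This
  proves~\eqref{eq:claim} for $h \geq H/2$. For all $h \leq H$ we have
  $|u_\pm| \leq 1$, so $g(h)=\sqrt{2/V}\,e^{O(\ell)}$
  by~\eqref{eq:ratios}. If $h<H/2$, the left hand side
  of~\eqref{eq:claim} is thus $O(\ell)$, while the right hand side is at
  least $K_0\ell^2/2$. So~\eqref{eq:claim} holds for these $h$ as well.
\end{proof}

For the second inequality of the theorem we need a sharp bound on the mean
deviation of a sum.\footnote{For sums of weighted random signs, a bound
whose correction term is linear in the largest weight is due to K\"onig,
Sch\"utt and Tomczak-Jaegermann~\cite{KST}. The problem in which only the
variances are given is studied by Li and Prokhorov~\cite{LiProkhorov};
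their two-point examples exceed the Gaussian value even asymptotically.}
Its proof again uses a path along which the probability of an event
increases, but now each coordinate moves at its own speed. Choosing the
speeds through quantile functions is an idea from the transport proof of
the Pr\'ekopa--Leindler inequality; see Barthe~\cite{Barthe}.

\begin{lemma} \label{lem:mad}
  Let $Y_1,\ldots,Y_n$ be independent random variables with mean zero,
  each taking values in an interval of length $\ell$, and let
  $T:=\sum_j Y_j$. Then
  \[
    \bE\max(T,0) \leq \sqrt{\frac{\Var T+c\,\ell^2}{2\pi}} \ .
  \]
\end{lemma}

\begin{proof}
  By approximation with conditional expectations, we may assume that each
  $Y_j$ takes finitely many values. A centered distribution with finite
  support is a mixture of centered distributions on at most two of its
  support points. We condition on the components of these mixtures. Since
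  the right hand side is concave in $\Var T$, it suffices to treat the
  conditioned variables. After discarding those that vanish, we have
  $Y_j=L_j(Z_j-q_j)$, where $0<L_j \leq \ell$ and the $Z_j$ are
  independent bits with means $q_j \in (0,1)$. Put $v_j:=q_j(1-q_j)$.

  Let $A$ be the increasing set of all $z \in \{0,1\}^n$ with
  $\sum_j L_j(z_j-q_j)>0$. An edge $e$ of the cube is specified by its
  direction $j=j(e)$ and by the bits $z_i$ for $i \neq j$. Call it
  \emph{pivotal} if exactly one of its endpoints lies in $A$. For
  $u \in (0,1)^n$, let
  \[
    W_u(e) := \prod_{i \neq j(e)} u_i^{z_i}(1-u_i)^{1-z_i} \ ,
  \]
  and let $G(u)$ be the probability of $A$ when the bits have means $u_i$.
  As $G$ is affine in each variable, $\partial G/\partial u_j$ is the sum
  of $W_u(e)$ over the pivotal edges in direction $j$ (the
  Margulis--Russo formula). Similarly,
  \[
    M := \bE\max(T,0) = \sum_j \Cov(Y_j,1_A)
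      = \sum_{e \text{ pivotal}} L_{j(e)} v_{j(e)} W_q(e) \ .
  \]
  Hence $\nu(e):=L_{j(e)}v_{j(e)}W_q(e)/M$ is a probability distribution
  on the pivotal edges.

  Let $\rho_j$ be the $\nu$-probability that $j(e)=j$. Let $k_j$ and
  $k_j'$ be the $\nu$-probabilities that $j(e) \neq j$ and that $z_j$
  equals $1$ and $0$, respectively. For $\rho_j>0$, let $f_j$ be the beta
  density with parameters
  \[
    \alpha_j := 1+\frac{k_j}{\rho_j} \ , \qquad
    \beta_j := 1+\frac{k_j'}{\rho_j} \ ,
    \qquad \text{so that} \quad \alpha_j+\beta_j-1=\frac{1}{\rho_j} \ .
  \]
  Let $u_j(t)$, for $0<t<1$, be its quantile function, which satisfies
  $u_j'=1/f_j(u_j)$. If $\rho_j=0$, there is no pivotal edge in direction
  $j$. In that case we set $u_j(t):=q_j$ and omit $j$ from the products
  below. By the inequality between weighted arithmetic and geometric
  means,
  \begin{align*}
    \frac{\dd}{\dd t} G(u(t))
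    & = M \sum_{e \text{ pivotal}} \nu(e) \,
        \frac{W_u(e)/W_q(e)}{L_{j(e)} v_{j(e)} f_{j(e)}(u_{j(e)})} \\
    & \geq M \prod_j \bigl(L_jv_jf_j(u_j)\bigr)^{-\rho_j}
        \Bigl(\frac{u_j}{q_j}\Bigr)^{k_j}
        \Bigl(\frac{1-u_j}{1-q_j}\Bigr)^{k_j'} \\
    & = M \prod_j \bigl(L_jv_jf_j(q_j)\bigr)^{-\rho_j} \ .
  \end{align*}
  The last expression does not depend on $t$. Since $0 \leq G \leq 1$, it
  is at most one. Using Lemma~\ref{lem:beta}, and then the inequality of
  the means once more, we conclude that
  \[
    2\pi M^2
    \leq \prod_j \Bigl(\frac{L_j^2v_j}{\rho_j}+cL_j^2\Bigr)^{\rho_j}
    \leq \sum_j L_j^2v_j+c\,\ell^2
    = \Var T+c\,\ell^2 \ . \qedhere
  \]
\end{proof}

The theorem and its corollary now follow quickly.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The last two inequalities in~\eqref{eq:cum} are preserved under sums.
  Hence Lemma~\ref{lem:laplace} applies to $\varphi=\Lambda+\Lambda_i$ and
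  to any $\gamma \in [x_i^-,x_i^+] \subset [-\ell,\ell]$.
  By~\eqref{eq:CJ}, we have $-\ell^2/32 \leq \Lambda_i \leq 0$ on $[0,1]$,
  so $0 \leq H-C(\bfP,\bfQ) \leq \ell^2/32$. With $K:=K_0+1/32$, all the
  numbers $D_i(\gamma)$ thus belong to the set
  \[
    \bigl\{ D \in [0,1) :
      |(\erf^{-1}D)^2-C(\bfP,\bfQ)| \leq K\ell^2 \bigr\} \ .
  \]
  This set is an interval. By Lemma~\ref{lem:mix}, it contains
  $\dist(\bfP,\bfQ)$, which is~\eqref{eq:main1}.

  For~\eqref{eq:main2}, note that $F'(s) \leq \bE_s\max(S-\bE_sS,0)$
  by~\eqref{eq:path}, and that $\Var_sS=\Lambda''(s)$.
  Lemma~\ref{lem:mad} and Jensen's inequality give
  \[
    \dist(\bfP,\bfQ)
    \leq \int_0^1 \sqrt{\frac{\Lambda''(s)+c\,\ell^2}{2\pi}} \, \dd s
    \leq \sqrt{\frac{J(\bfP,\bfQ)+c\,\ell^2}{2\pi}} \ . \qedhere
  \]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
  Let $\ell:=\ell(P,Q)$. By~\eqref{eq:hyp}, only finitely many letters
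  have $X(z) \neq 0$, and each of them satisfies
  \[
    \bigl(\sqrt{P(z)}-\sqrt{Q(z)}\bigr)^2
    \geq p\,\bigl(e^{|X(z)|/2}-1\bigr)^2 \geq \frac{p}{4}\,X(z)^2 \ .
  \]
  We evaluate $\Lambda$ at $s=1/2$ and keep only two letters, at which $X$
  equals $x^+$ and $x^-$. This gives
  \begin{align*}
    C(P,Q) \geq -\ln\sum_z \sqrt{P(z)Q(z)}
    & \geq \frac12 \sum_z \bigl(\sqrt{P(z)}-\sqrt{Q(z)}\bigr)^2 \\
    & \geq \frac{p}{8}\bigl((x^+)^2+(x^-)^2\bigr)
      \geq \frac{p\,\ell^2}{16} \ .
  \end{align*}
  Dividing~\eqref{eq:main1} by $C(P,Q)$ now yields~\eqref{eq:cor1}.

  Put $n_*:=(\erf^{-1}\varepsilon)^2/C(P,Q)$. By~\eqref{eq:cor1}, the
  inequality $\dist(P^n,Q^n) \geq \varepsilon$ holds for
  $n \geq n_*+16K/p$ and fails for $n<n_*-16K/p$. This
  proves~\eqref{eq:cor3}.

  Finally, $|X(z)| \leq |P(z)-Q(z)|/p \leq \dist(P,Q)/p$. Therefore
  $\ell \leq 2\dist(P,Q)/p$ and $J(P,Q) \leq 2\dist(P,Q)^2/p$. Inserting
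  these bounds into~\eqref{eq:main2} gives~\eqref{eq:cor2}.
\end{proof}

\appendix

\section{Appendix: Beta and Gamma Function Estimates}

\subsection{An Upper Bound for the Beta Density}

\begin{lemma} \label{lem:beta}
  Let $\alpha,\beta \geq 1$, let $N:=\alpha+\beta-1$, and let
  $f(q):=\frac{\Gamma(\alpha+\beta)}{\Gamma(\alpha)\Gamma(\beta)}
  q^{\alpha-1}(1-q)^{\beta-1}$. Then, for $0<q<1$,
  \[
    2\pi\bigl(q(1-q)f(q)\bigr)^2 \leq Nq(1-q)+c \ .
  \]
\end{lemma}

\begin{proof}
  Put $A:=\alpha-\frac12$ and $B:=\beta-\frac12$, so that $A+B=N$. Further
  put
  \[
    r := \frac{A}{N} \ , \qquad
    \lambda := \frac{AB}{N} \geq \frac14 \ , \qquad
    d := (1-2r)^2 = 1-\frac{4\lambda}{N} \ ,
  \]
  and
  \[
    \tau(q) := \frac{q(1-q)}{r(1-r)} \ , \qquad
    R(q) := \Bigl(\frac{q}{r}\Bigr)^{2A}\Bigl(\frac{1-q}{1-r}\Bigr)^{2B} \ .
  \]
  In terms of the Stirling remainders defined in~\eqref{eq:stirling}, the
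  assertion reads
  \[
    \lambda\tau R\,e^{E} \leq \lambda\tau+c \ , \qquad
    E := 2\sigma(N)+2\chi(A)+2\chi(B) \ .
  \]
  Let $\eta:=c/(\lambda+c)$, and note that $\eta \leq 1-2/\pi$. The
  inequality of the means gives
  $\lambda\tau+c \geq (\lambda+c)\tau^{1-\eta}$. It thus suffices to prove
  \begin{equation} \label{eq:betagoal}
    E+\Psi(\eta) \leq \ln\Bigl(1+\frac{c}{\lambda}\Bigr) \ , \qquad
    \Psi(y) := \max_q \ln\bigl(\tau(q)^yR(q)\bigr) \ .
  \end{equation}

  For $y \geq 0$, the maximum is attained at $q_y=(2A+y)/(2N+2y)$. Hence
  $\Psi(0)=0$ and, by the concavity of $\ln\tau$,
  \[
    \Psi'(y) = \ln\tau(q_y)
    \leq \frac{(1-2r)(q_y-r)}{r(1-r)}
    = \frac{yd}{(2N+2y)\,r(1-r)}
    \leq \frac{yd}{2\lambda} \ .
  \]
  It follows that $\Psi(\eta) \leq \eta^2d/(4\lambda)$.

  The harmonic mean of $A$ and $B$ is $2\lambda$, so
  Lemma~\ref{lem:gamma}(i) gives $\chi(A)+\chi(B) \leq 2\chi(2\lambda)$.
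  Since $1 \leq 4\lambda \leq N$, Lemma~\ref{lem:gamma}(ii) gives
  \[
    \sigma(N)
    \leq \sigma(4\lambda)-\frac{3}{40}\Bigl(\frac{1}{4\lambda}-\frac1N\Bigr)
    = \sigma(4\lambda)-\frac{3}{40}\cdot\frac{d}{4\lambda} \ .
  \]
  Adding these estimates, we obtain
  \[
    E+\Psi(\eta) \leq 2\sigma(4\lambda)+4\chi(2\lambda)
      +\Bigl(\eta^2-\frac{3}{20}\Bigr)\frac{d}{4\lambda} \ .
  \]
  The last term is not positive, because $(1-2/\pi)^2<0.14$.
  Inequality~\eqref{eq:betagoal} now follows from
  Lemma~\ref{lem:gamma}(iii) with $x=2\lambda$.
\end{proof}

\subsection{Remainders in Stirling's Formula}

For $x>0$, define $\sigma(x)$ and $\chi(x)$ by
\begin{equation} \label{eq:stirling}
  \Gamma(x+1) = \sqrt{2\pi x}\;x^xe^{-x+\sigma(x)} \ , \qquad
  \Gamma(x+\tfrac12) = \sqrt{2\pi}\;x^xe^{-x-\chi(x)} \ .
\end{equation}
The duplication formula says that $\chi(x)=\sigma(x)-\sigma(2x)$.

\begin{lemma} \label{lem:gamma}
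  The remainders have the following properties.
  \begin{itemize}
  \item[(i)] The function $y \mapsto \chi(1/y)$ is concave on
    $(0,\infty)$.
  \item[(ii)] For $x \geq 1$, we have $\sigma'(x) \leq -3/(40x^2)$.
  \item[(iii)] For $x \geq 1/2$, we have
    $2\sigma(2x)+4\chi(x) \leq \ln(1+2c/x)$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Binet's formula
  $\sigma(x)=\int_0^\infty (\frac12\coth\frac{t}{2}-\frac1t)\,e^{-xt}\,\frac{\dd t}{t}$
  gives
  \[
    \chi(x) = \int_0^\infty k(t)\,e^{-xt}\,\dd t \ , \qquad
    k(2u) = \frac{\sinh u-u}{4u^2\sinh u}
      = \frac{\sum_{j \geq 0} u^{2j}/(2j+3)!}{4\sum_{j \geq 0} u^{2j}/(2j+1)!} \ .
  \]
  The ratio of the coefficients of the two series decreases in $j$, so $k$
  is decreasing. Hence
  $x\chi(x)=k(0)+\int_0^\infty k'(t)e^{-xt}\dd t$ is concave in $x$. If a
  function $\phi$ is concave on $(0,\infty)$, then so is
  $y \mapsto y\,\phi(1/y)$. This proves~(i).

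  Part~(ii) follows from the standard bound
  $\sigma'(x) \leq -\frac{1}{12x^2}+\frac{1}{120x^4}$, which comes from
  the asymptotic series of the digamma function~\cite[\S5.11(ii)]{DLMF}.

  For~(iii) we use an argument of Watson~\cite{Watson}. By Gauss's
  summation formula for ${}_2F_1(-\frac12,-\frac12;x;1)$,
  \[
    \theta(x) := \frac{\Gamma(x+1)^2}{\Gamma(x+\frac12)^2}-x
    = \sum_{m \geq 1} \frac{\bigl((-\frac12)_m\bigr)^2}{m!\,(x+1)_{m-1}} \ ,
  \]
  where $(\cdot)_m$ is the rising factorial. So $\theta$ is decreasing,
  and $\theta(x) \leq \theta(\frac12)=\frac{\pi}{4}-\frac12=2c$ for
  $x \geq \frac12$. It remains to observe that
  \[
    2\sigma(2x)+4\chi(x) = 2\sigma(x)+2\chi(x)
    = \ln\Bigl(1+\frac{\theta(x)}{x}\Bigr) \ . \qedhere
  \]
\end{proof}

\end{document}
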